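\documentclass[review]{elsarticle}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{Sharp convergence rates of the Collatz method for primitive dual number matrices and weakly primitive dual tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Zhang proved that the Collatz method for a primitive dual number matrix converges R-linearly with rate $\sqrt\sigma$, where $\sigma$ is the subdominant eigenvalue ratio of the standard part. Later estimates of Yang, Qi and Cui give the upper bound $O(k^{2m-1}\sigma^k)$, where $m$ is the size of the largest subdominant Jordan block. In this paper, we prove matching upper and lower bounds, for matrices and also for dual tensors with weakly primitive standard parts. Assume $\sigma>0$. For an explicit integer $q\in[m,2m]$, the eigenvector error is $O(k^{q-1}\sigma^k)$ from every positive starting vector, and has exactly this order from almost every one. The standard part of the gap between the Collatz bounds has order $k^{m-1}\sigma^k$ from almost every start. Its dual part attains the order $k^{q-1}\sigma^k$ infinitely often, from an open set of starts, if $q=2m$, or if $q>m$ and the subdominant Jordan blocks have equal sizes. An example shows that $q>m$ alone is not enough. For a generic dual part, $q=2m$ and the order is attained from almost every start.
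\end{abstract}

\begin{keyword}
Dual numbers, dual primitive matrices, dual tensors, Perron eigenpair, Collatz method, sharp convergence rate

\MSC[2020] 15A18 \sep 15A69 \sep 15B48 \sep 65F15
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A dual number carries a quantity together with its first-order perturbation. For this reason dual matrices and tensors are used in robotics \cite{GL}, in perturbed Markov chains \cite{QC} and in centrality measures for hypergraphs \cite{BCZZ}. Qi and Cui \cite{QC} showed that a dual number matrix with a primitive standard part has a Perron eigenpair. They computed it by the Collatz method, which produces bounds $\underline\lambda_k\le\lambda\le\overline\lambda_k$ and stops when the gap $g_k=\overline\lambda_k-\underline\lambda_k$ is small. They asked when the two bounds have the same limit, and at what rate they converge.

Chen and Zhang \cite[Theorem 3]{CZ} proved that, from a positive real starting vector, both parts of $g_k$ are $O(\sigma^{k/2})$. Here $\sigma$ is the ratio of the second largest to the largest eigenvalue modulus of the standard part. Yang, Qi and Cui \cite{YQC} then studied the power method for non-Hermitian dual quaternion matrices. Their estimates apply to the vectors generated by the Collatz method and give $O(k^{2m-1}\sigma^k)$, where $m$ is the size of the largest subdominant Jordan block. So this upper bound for matrices is due to them. For general fixed point iterations, R-linear convergence of derivatives was proved in \cite{GBCCW}. Griewank and Kressner \cite{GK} found that first derivatives lag behind the iterates by a factor proportional to $k$, and explained this by Jordan blocks. For real weakly primitive tensors, the method of Ng, Qi and Zhou \cite{NQZ} converges linearly \cite{FGH,HHQ}, and \cite[Corollary 5.2]{FGH} bounds its rate by the subdominant eigenvalue of a Jacobian. Bu, Chu, Zhang and Zhou \cite{BCZZ} proved a Perron--Frobenius theorem for dual tensors. To our knowledge, no lower bound for the dual part of the Collatz gap is known, and no rate is known for the method on dual tensors.

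In this paper, we obtain two-sided estimates for dual tensors of any order with weakly primitive standard parts, matrices included. Assume $\sigma>0$. We attach to the tensor an integer $q$ with $m\le q\le 2m$ and prove the following (Theorem \ref{thm:main}).
\begin{itemize}
\item For every dual part of the tensor and almost every start, the eigenvector error has order exactly $k^{q-1}\sigma^k$, and the standard part of $g_k$ has order exactly $k^{m-1}\sigma^k$. No start is slower.
\item The dual part of $g_k$ is $O(k^{q-1}\sigma^k)$. If $q=2m$, or if $q>m$ and all subdominant Jordan blocks have the same size, then from an open set of starts this order is attained at least once in every window of a fixed number of steps.
\item If the dual part of the tensor lies outside an algebraic hypersurface, then $q=2m$ and the last statement holds for almost every start.
\end{itemize}
The main difficulty is the lower bound for the dual part of $g_k$. Dual numbers are ordered lexicographically, so the gap reads the dual parts only at the two coordinates selected by the standard parts. The slowest mode can be invisible there from every start (Example \ref{ex:hidden}). We handle this by relating the leading dual term to the leading standard term through a linear map, and then using the facets of a polyhedral norm. Our proofs need slightly less than weak primitivity, and we show that the hypothesis they use cannot be weakened if the dual part and the start are arbitrary (Theorem \ref{thm:nec}).

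The rest of the paper has four sections. Section \ref{sec:pre} fixes the notation and constructs the Perron eigenpair. Section \ref{sec:pow} finds the leading terms of the powers of the Jacobian and of the nonlinear iterates. Section \ref{sec:col} contains the analysis of the Collatz method, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

In this section, we recall dual numbers and dual tensors, and write the eigenvalue problem in logarithmic coordinates.

\subsection{Dual Numbers and Dual Tensors}

A dual number is $a=a_s+a_d\varepsilon$ with $a_s,a_d\in\R$ and $\varepsilon^2=0$. We call $a_s$ the standard part and $a_d$ the dual part. We write $a>b$ if $a_s>b_s$, or if $a_s=b_s$ and $a_d>b_d$. A smooth function $f$ is extended to dual arguments by
$$f(\bx_s+\bx_d\varepsilon)=f(\bx_s)+f'(\bx_s)\bx_d\varepsilon .$$
This agrees with dual arithmetic and with the dual $2$-norm of \cite{QC}. By the chain rule, identities between smooth functions remain valid. Logarithms, exponentials, quotients and the powers $\bx^{[t]}$ of vectors are taken entrywise, and $\one$ is the all-ones vector.

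We measure errors by $\|\bx\|_R=(\|\bx_s\|_2^2+\|\bx_d\|_2^2)^{1/2}$. An $O(\cdot)$ estimate of a dual quantity refers to both parts. All constants may depend on the tensor and on the starting vector.

\begin{definition}\label{def:order}
Let $a_k$ be real and $b_k>0$. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for some $c,C>0$ and all large $k$. We say that $a_k$ has {\bf sharp order} $b_k$ if $a_k=O(b_k)$ and there are $c>0$ and $N$ such that any $N$ consecutive large indices include a $k$ with $|a_k|\ge cb_k$.
\end{definition}

Let $\cA=\cA_s+\cA_d\varepsilon=(a_{i_1\cdots i_p})$ be a dual tensor of order $p\ge2$ and dimension $n\ge2$. Put
$$(\cA\bx^{p-1})_i=\sum_{i_2,\ldots,i_p}a_{ii_2\cdots i_p}x_{i_2}\cdots x_{i_p}.$$
If $\cA\bx^{p-1}=\lambda\bx^{[p-1]}$ and $\bx_s\ne\mathbf 0$, then $(\lambda,\bx)$ is an eigenpair. For $p=2$ we have a dual number matrix, which we denote by $A$.

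Throughout, $\cA_s$ is nonnegative and none of the polynomials $(\cA_s\bx^{p-1})_i$ is identically zero. The real tensor $\cA_d$ is arbitrary. The digraph of $\cA_s$ has an arc $i\to j$ when $x_j$ occurs in $(\cA_s\bx^{p-1})_i$. A final class is a strongly connected component that no arc leaves.

\begin{definition}
The tensor $\cA_s$ is {\bf weakly primitive} if its digraph is strongly connected and aperiodic. It is {\bf regular} if it has a positive eigenvector and its digraph has exactly one final class, which is aperiodic.
\end{definition}

For matrices, weakly primitive means primitive. A nonnegative tensor with a strongly connected digraph has a positive eigenvector \cite[Theorem 4.1]{FGH}. Hence every weakly primitive tensor is regular. Positive eigenvectors in the reducible case are studied in \cite{HQ}.

\subsection{Perron Eigenpair of Dual Tensors with Regular Standard Parts}

For $\bu\in\R^n$, define
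$$F(\bu)=\frac{1}{p-1}\log\big(\cA_s(e^{\bu})^{p-1}\big),\qquad
G(\bu)=\frac{1}{p-1}\,\frac{\cA_d(e^{\bu})^{p-1}}{\cA_s(e^{\bu})^{p-1}}.$$
These maps are real analytic, $F(\bu+t\one)=F(\bu)+t\one$, and $G(\bu+t\one)=G(\bu)$. The Jacobian $F'(\bu)$ is a row stochastic matrix whose positive entries correspond exactly to the arcs of the digraph. The same is true of the matrix $Q(\bu,\bv)$ in
\begin{equation}\label{eq:mean}
F(\bu)-F(\bv)=Q(\bu,\bv)(\bu-\bv),\qquad Q(\bu,\bv)=\int_0^1F'(\bv+t(\bu-\bv))\,dt.
\end{equation}
A dual vector with a positive standard part can be written as $\bx=\exp(\bu+\bw\varepsilon)$, and then
\begin{equation}\label{eq:log}
\frac1{p-1}\log(\cA\bx^{p-1})=F(\bu)+\big(F'(\bu)\bw+G(\bu)\big)\varepsilon .
\end{equation}
Accordingly, we put
$$\Phi(\bu,\bw)=\big(F(\bu),\,F'(\bu)\bw+G(\bu)\big).$$

Let $X=\R^n/\R\one$, with the norm $\osc\bv=\max_iv_i-\min_iv_i$. We use the same letter for a vector and its class. The maps $F$ and $\Phi$ induce real analytic self-maps of $X$ and $X\times X$. Sending $(\bu,\bw)$ to the normalization of $\exp(\bu+\bw\varepsilon)$ identifies $X\times X$ with the set of unit dual vectors with positive standard parts. This identification and its inverse are smooth. By \eqref{eq:log}, fixed points of $\Phi$ in $X\times X$ correspond to eigenvectors of $\cA$.

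The next lemma is a standard ergodicity coefficient argument; see \cite{Sen}. For a strongly connected digraph, the existence of the eigenpair is proved in \cite{QC,BCZZ}.

\begin{lemma}\label{lem:global}
Suppose that $\cA_s$ is regular. Then $\Phi$ has a unique fixed point $\bz^*=(\bu^*,\bw^*)$ in $X\times X$, and every orbit converges to it. The spectral radius of $F'(\bu^*)$ on $X$ is less than $1$.
\end{lemma}
\begin{proof}
Let $\bu^*$ be the logarithm of a positive eigenvector of $\cA_s$, and let $(\bu^k,\bw^k)$ be an orbit. Stochastic matrices do not increase $\osc$. So, by \eqref{eq:mean}, all $\bu^k$ lie in a closed ball of $X$ centered at $\bu^*$. On this ball, the positive entries of $F'$ are at least some $a>0$. The same bound holds for $Q(\bu^k,\bu^*)$.

Since there is one final class and it is aperiodic, there are a vertex $j$ and an integer $h$ such that every vertex has a walk of length exactly $h$ to $j$. In a product of $h$ of the above matrices, all entries of column $j$ are therefore at least $a^h$. Such a product contracts $\osc$ by the factor $1-a^h$. It follows that $\bu^k\to\bu^*$, and that $F'(\bu^*)$ has spectral radius less than $1$ on $X$.

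Let $\bw^*\in X$ be the unique solution of $\bw^*=F'(\bu^*)\bw^*+G(\bu^*)$. Then
$$\bw^{k+1}-\bw^*=F'(\bu^k)(\bw^k-\bw^*)+o(1).$$
Hence $\osc(\bw^{k+h}-\bw^*)\le(1-a^h)\osc(\bw^k-\bw^*)+o(1)$, and so $\bw^k\to\bw^*$. Uniqueness follows from the convergence of all orbits.
\end{proof}

We call the corresponding eigenpair $(\lambda,\bx^*)$, with $\|\bx^*\|_2=1$, the {\bf Perron eigenpair} of $\cA$. The Jacobian of $\Phi$ at $\bz^*$ is
\begin{equation}\label{eq:L}
L=\begin{bmatrix}P&O\\ B&P\end{bmatrix},\qquad P=F'(\bu^*),\quad B=F''(\bu^*)[\bw^*,\cdot\,]+G'(\bu^*).
\end{equation}
We have $P\one=\one$ and $B\one=\mathbf 0$. From now on, $P$ and $B$ are regarded as operators on $X$, and $L$ as an operator on $X\times X$. They are complexified when necessary.

\begin{definition}\label{def:smq}
Let $\sigma<1$ be the spectral radius of $P$ on $X$, and let $\Sigma$ be the set of its eigenvalues of modulus $\sigma$. Let $m$ and $q$ be the largest sizes of the Jordan blocks of $P$ and of $L$, respectively, that belong to eigenvalues in $\Sigma$.
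\end{definition}

The data $\sigma$, $\Sigma$ and $m$ depend only on $\cA_s$. For a matrix $A$, differentiating \eqref{eq:log} gives
\begin{equation}\label{eq:sim}
P+B\varepsilon=\lambda^{-1}D^{-1}AD,\qquad D=\operatorname{diag}(\bx^*).
\end{equation}
Thus $\sigma$ and $m$ have the meaning given in Section \ref{sec:intro}. Moreover, with $T=\lambda^{-1}A$, the integer $q$ is the size of the largest Jordan block of $\left[\begin{smallmatrix}T_s&O\\T_d&T_s\end{smallmatrix}\right]$ at an eigenvalue of modulus $\sigma$.

\section{Leading Terms of $k$-Order Powers and Iterates}\label{sec:pow}

The purpose of this section is to find the leading terms of $L^k$ and of the iterates $\Phi^k$. We assume that $\cA_s$ is regular and $\sigma>0$.

For $\mu\in\Sigma$, let $\Pi_\mu$ and $\hat\Pi_\mu$ be the spectral projectors of $P$ and $L$, and put
$$Z_\mu=(P-\mu I)^{m-1}\Pi_\mu,\qquad \hat Z_\mu=(L-\mu I)^{q-1}\hat\Pi_\mu .$$
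The Jordan decomposition gives
\begin{equation}\label{eq:powers}
\begin{aligned}
P^k&=\binom{k}{m-1}\sigma^k\Big(\sum_{\mu\in\Sigma}(\mu/\sigma)^k\mu^{1-m}Z_\mu+O(1/k)\Big),\\
L^k&=\binom{k}{q-1}\sigma^k\Big(\sum_{\mu\in\Sigma}(\mu/\sigma)^k\mu^{1-q}\hat Z_\mu+O(1/k)\Big).
\end{aligned}
\end{equation}

Let $V_\mu$ be the range of $Z_\mu$. It is contained in $\ker(P-\mu I)$. Let $V\ne\{\mathbf 0\}$ be the space of real vectors in $\bigoplus_\mu V_\mu$, and let $S$ be the restriction of $P/\sigma$ to $V$. The operator $S$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one, so it is an isometry for some norm on $V$. Define $M_0:V\to V$ by
$$M_0\bv=\mu^{-m}Z_\mu B\bv\qquad(\bv\in V_\mu).$$
This map is real because $Z_{\bar\mu}=\overline{Z_\mu}$. We shall use the condition
\begin{itemize}
\item[(H)] either $q=2m$, or $q>m$ and all Jordan blocks of $P$ belonging to $\Sigma$ have size $m$.
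\end{itemize}
If $P$ is diagonalizable, then either $q=m=1$ or (H) holds.

\begin{theorem}\label{thm:power}
Suppose that $\cA_s$ is regular and $\sigma>0$.
\begin{itemize}
\item[{\rm (i)}] We have $m\le q\le2m$, and $q=2m$ if and only if $M_0\ne O$.
\item[{\rm (ii)}] If $q>m$, then $\hat Z_\mu=\left[\begin{smallmatrix}O&O\\C_\mu&O\end{smallmatrix}\right]$, where $PC_\mu=C_\mu P=\mu C_\mu$ and some $C_\mu$ is nonzero.
\item[{\rm (iii)}] If {\rm (H)} holds, there is a nonzero linear map $M:V\to V$, commuting with $S$, such that
$$\mu^{1-q}C_\mu=\mu^{1-m}MZ_\mu\qquad(\mu\in\Sigma).$$
If $q=2m$, then $M=M_0$.
\item[{\rm (iv)}] For fixed $\cA_s$, the map $M_0$ depends linearly on $\cA_d$ and is the identity for some $\cA_d$. Every value $q\in\{m,\ldots,2m\}$ occurs for some $\cA_d$.
\end{itemize}
\end{theorem}
\begin{proof}
The resolvent of an operator $T$ with spectral projector $\Pi$ at $\mu$ has the principal part $\sum_{j\ge1}(t-\mu)^{-j}(T-\mu I)^{j-1}\Pi$ at $t=\mu$ \cite[Section I.5]{Kato}. With $R=(tI-P)^{-1}$, we have
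$$(tI-L)^{-1}=\begin{bmatrix}R&O\\RBR&R\end{bmatrix}.$$
The largest order of a pole of $R$ in $\Sigma$ is $m$, and the coefficient of $(t-\mu)^{-m}$ is $Z_\mu$. So the poles of $RBR$ in $\Sigma$ have order at most $2m$, and the coefficient of $(t-\mu)^{-2m}$ is $Z_\mu BZ_\mu$. This proves (i).

If $q>m$, the diagonal blocks do not contribute to the coefficient $\hat Z_\mu$ of $(t-\mu)^{-q}$. So $\hat Z_\mu$ has the stated form, and some $\hat Z_\mu$ is nonzero by the definition of $q$. The identities $(L-\mu I)\hat Z_\mu=\hat Z_\mu(L-\mu I)=O$ give $PC_\mu=C_\mu P=\mu C_\mu$. This proves (ii).

If $q=2m$, then $C_\mu=Z_\mu BZ_\mu$, and (iii) holds with $M=M_0$. Suppose instead that $q>m$ and all blocks have size $m$. Then
$$\ker(P-\mu I)=V_\mu,\qquad \operatorname{range}(P-\mu I)=\ker Z_\mu .$$
By (ii), $C_\mu$ takes values in $V_\mu$ and vanishes on $\ker Z_\mu$. Hence $C_\mu=M_\mu Z_\mu$ for a unique linear map $M_\mu:V_\mu\to V_\mu$. Put $M=\bigoplus_\mu\mu^{m-q}M_\mu$. It is real, by uniqueness and complex conjugation, and it is nonzero. In both cases $M$ preserves each $V_\mu$, so it commutes with $S$. This proves (iii).

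For (iv), note that $G$, $\bw^*$ and $B$ depend linearly on $\cA_d$. We claim that $B$ can be any real operator on $X$. Represent the operator by a matrix $(b_{ij})$ with zero row sums. Put $\by=\bx^*_s$ and choose $\cA_d$ with
$$(\cA_d\bx^{p-1})_i=(p-1)\lambda_s\,y_i\,x_i^{p-2}\sum_jb_{ij}\frac{x_j}{y_j}.$$
The sum vanishes at $\bx=\by$. Thus $G(\bu^*)=\mathbf 0$ and $G'(\bu^*)=(b_{ij})$, which give $\bw^*=\mathbf 0$ and $B=(b_{ij})$. This proves the claim.

Let $Z_\mu^+$ be the Moore--Penrose inverse of $Z_\mu$ with respect to a fixed real basis of $X$. The operator $B=\sum_\mu\mu^m\Pi_\mu Z_\mu^+$ is real. For $\bv\in V_\mu$ it satisfies $Z_\mu B\bv=\mu^mZ_\mu Z_\mu^+\bv=\mu^m\bv$, so $M_0=I$.

Finally, $B=O$ gives $q=m$. Take a Jordan basis of $P$, closed under conjugation, that contains a chain $\mathbf e_1,\ldots,\mathbf e_m$ for some $\mu\in\Sigma$, where $\mathbf e_1$ is the eigenvector. For $1\le j\le m$, let $B\mathbf e_1=\mathbf e_j$ and $B\bar{\mathbf e}_1=\bar{\mathbf e}_j$, and let $B$ vanish on the other basis vectors. Then the poles of $RBR$ are $\mu$ and $\bar\mu$, and their order is $m+j$. So $q=m+j$.
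\end{proof}

To pass from $L^k$ to $\Phi^k$, we use the classical linearization argument of Koenigs \cite{Koe}; see also \cite{Cof}. We include a proof because we need analytic dependence on the starting point.

\begin{lemma}\label{lem:lin}
Let $\Psi$ be a real analytic self-map of a finite-dimensional real vector space $Y$, all of whose orbits converge to the fixed point $\mathbf 0$. Suppose that $T=\Psi'(\mathbf 0)$ has spectral radius $\sigma\in(0,1)$. Let $\Pi$ be the spectral projector of $T$ for the eigenvalues of modulus $\sigma$, with range $E$. Then
$$\Xi(\bz)=\lim_{k\to\infty}(T|_E)^{-k}\,\Pi\Psi^k(\bz)$$
defines a real analytic map $Y\to E$ with $\Xi(\mathbf 0)=\mathbf 0$ and $\Xi'(\mathbf 0)=\Pi$. Moreover, there is $\vartheta<\sigma$ such that $\Psi^k(\bz)=T^k\Xi(\bz)+O(\vartheta^k)$ for every $\bz\in Y$.
\end{lemma}
\begin{proof}
Choose $\theta\in(\sigma,\sqrt\sigma)$ and a norm on the complexification of $Y$ with $\|T\|<\theta$. On a small complex open ball $U$ about $\mathbf 0$, the map $\Psi$ is holomorphic, $\|\Psi(\bz)\|\le\theta\|\bz\|$, and $\|\Psi(\bz)-T\bz\|\le C\|\bz\|^2$. For $\bz\in U$, put $\rho_j=\Psi^{j+1}(\bz)-T\Psi^j(\bz)$. Then $\|\rho_j\|\le C\theta^{2j}\|\bz\|^2$ and
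$$\Psi^k(\bz)=T^k\bz+\sum_{j<k}T^{k-1-j}\rho_j .$$
Negative powers of $T$ are taken on $E$. The norm of $T^{-j}\Pi$ is at most $\sigma^{-j}$ times a polynomial in $j$, and $\theta^2<\sigma$. Hence the limit exists and equals
$$\Xi(\bz)=\Pi\bz+\sum_{j\ge0}T^{-j-1}\Pi\rho_j,$$
where the series converges uniformly on $U$ and is $O(\|\bz\|^2)$. So $\Xi$ is holomorphic on $U$ and $\Xi'(\mathbf 0)=\Pi$. Furthermore,
$$\Psi^k(\bz)-T^k\Xi(\bz)=T^k(I-\Pi)\bz+\sum_{j<k}T^{k-1-j}(I-\Pi)\rho_j-\sum_{j\ge k}T^{k-1-j}\Pi\rho_j .$$
The right side is $O(\vartheta^k)$ for any $\vartheta<\sigma$ that exceeds both $\theta^2$ and the spectral radius of $T(I-\Pi)$.

Every point of $Y$ has a neighborhood that some $\Psi^K$ maps into $U$. There $\Xi=T^{-K}\,\Xi\circ\Psi^K$, so analyticity and the expansion hold on all of $Y$.
\end{proof}

By Lemma \ref{lem:global}, after a translation we may apply Lemma \ref{lem:lin} to $F$ on $X$ and to $\Phi$ on $X\times X$. Denote the resulting maps by $\xi$ and $\Xi$. For an orbit $\bz^k=(\bu^k,\bw^k)$ we obtain
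\begin{equation}\label{eq:lin}
\bu^k-\bu^*=P^k\xi(\bu^0)+O(\vartheta^k),\qquad \bz^k-\bz^*=L^k\Xi(\bz^0)+O(\vartheta^k),
\end{equation}
with $\vartheta<\sigma$ and $\xi'(\bu^*)=\sum_\mu\Pi_\mu$. Projection onto the first factor intertwines $L$ with $P$, and hence $\hat\Pi_\mu$ with $\Pi_\mu$. So the limit formula shows that the first component of $\Xi(\bz^0)$ is $\xi(\bu^0)$.

\section{Convergence Analysis for the Collatz Method}\label{sec:col}

In this section, we prove the sharp rates. Start from a dual vector $\bx^0$ with $\bx^0_s\in\R^n_{++}$. For $k=0,1,2,\ldots$, the Collatz method computes
\begin{equation}\label{eq:col1}
\by^k=\big(\cA(\bx^k)^{p-1}\big)^{[1/(p-1)]},\qquad \bx^{k+1}=\frac{\by^k}{\|\by^k\|_2},
\end{equation}
and
\begin{equation}\label{eq:col2}
r_i^k=\frac{(\cA(\bx^k)^{p-1})_i}{(x_i^k)^{p-1}},\qquad \underline\lambda_k=\min_ir_i^k,\qquad \overline\lambda_k=\max_ir_i^k .
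\end{equation}
For $p=2$ this is the method of \cite{QC,CZ}, and for real data it is the method of \cite{NQZ}. If the digraph of $\cA_s$ is strongly connected but periodic, adding a positive multiple of the identity tensor makes $\cA_s$ weakly primitive.

Write $g_k=\overline\lambda_k-\underline\lambda_k=g_{s,k}+g_{d,k}\varepsilon$. Choose indices with $\overline\lambda_k=r^k_{i_k}$ and $\underline\lambda_k=r^k_{j_k}$, and put $\ell_k(\bv)=v_{i_k}-v_{j_k}$. Let $\bz^k=(\bu^k,\bw^k)$ be the orbit of $\Phi$ in $\R^n\times\R^n$ with $\bx^0=\exp(\bu^0+\bw^0\varepsilon)$, and let $\Delta\bu^k=\bu^{k+1}-\bu^k$ and $\Delta\bw^k=\bw^{k+1}-\bw^k$. By \eqref{eq:log}, $\bx^k$ is a dual scalar multiple of $\exp(\bu^k+\bw^k\varepsilon)$, and
\begin{equation}\label{eq:r}
r_i^k=\exp\big((p-1)(\Delta u_i^k+\Delta w_i^k\varepsilon)\big).
\end{equation}
Since the order is lexicographic, $\ell_k(\Delta\bu^k)=\osc\Delta\bu^k$.

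We need two lemmas. The first gives the leading terms of the gap in terms of
\begin{equation}\label{eq:eta}
\eta=\eta(\bu^0)=\sum_{\mu\in\Sigma}(\mu-1)\mu^{1-m}Z_\mu\xi(\bu^0)\in V .
\end{equation}

\begin{lemma}\label{lem:gap}
Suppose that $\cA_s$ is regular and $\sigma>0$. For every start,
\begin{align}
g_{s,k}&=(p-1)\lambda_s\binom k{m-1}\sigma^k\big(\osc(S^k\eta)+O(1/k)\big),\label{eq:gs}\\
\ell_k(S^k\eta)&=\osc(S^k\eta)+O(1/k).\label{eq:active}
\end{align}
If $q>m$, then
\begin{equation}\label{eq:gd}
g_{d,k}=(p-1)\lambda_s\binom k{q-1}\sigma^k\big(\ell_k(\mathbf d_k)+O(1/k)\big),
\end{equation}
where $\mathbf d_k=\sum_\mu(\mu/\sigma)^k(\mu-1)\mu^{1-q}C_\mu\xi(\bu^0)$. If {\rm (H)} holds, then $\mathbf d_k=MS^k\eta$.
\end{lemma}
\begin{proof}
Let $e_k$ be the norm of $\bz^k-\bz^*$ in $X\times X$. By \eqref{eq:powers} and \eqref{eq:lin}, $e_k=O(k^{q-1}\sigma^k)$. Each $r_i^k$ is a smooth function of the class of $\bz^k$, and this function equals $\lambda$ at $\bz^*$. Hence $r_i^k=\lambda\exp(t_i)$ with dual numbers $t_i=O(e_k)$, and so $r_i^k=\lambda(1+t_i)+O(e_k^2)$. Computing $t_{i_k}-t_{j_k}$ from \eqref{eq:r}, we get
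\begin{equation}\label{eq:g}
g_k=(p-1)\lambda\big(\osc\Delta\bu^k+\ell_k(\Delta\bw^k)\varepsilon\big)+O(e_k^2).
\end{equation}
The error term is exponentially smaller than $\sigma^k$.

By \eqref{eq:powers}, \eqref{eq:lin} and $Z_\mu(P-I)=(\mu-1)Z_\mu$, we have in $X$
$$\Delta\bu^k=P^k(P-I)\xi(\bu^0)+O(\vartheta^k)=\binom k{m-1}\sigma^k\big(S^k\eta+O(1/k)\big).$$
Together with \eqref{eq:g}, this gives \eqref{eq:gs}. It also gives \eqref{eq:active}, because $\ell_k(\Delta\bu^k)=\osc\Delta\bu^k$ and $|\ell_k(\bv)|\le\osc\bv$.

If $q>m$, the same computation for $L$, with Theorem \ref{thm:power}(ii), yields
$$\Delta\bw^k=\binom k{q-1}\sigma^k\big(\mathbf d_k+O(1/k)\big).$$
The remaining contribution $(p-1)\lambda_d\osc\Delta\bu^k$ to the dual part of \eqref{eq:g} is $O(k^{q-2}\sigma^k)$. This proves \eqref{eq:gd}. The last assertion follows from Theorem \ref{thm:power}(iii).
\end{proof}

The second lemma shows that the selected coordinates can detect $M$. Let $\cL$ be the finite set of restrictions to $V$ of the functionals $\bv\mapsto v_i-v_j$. Then $\osc\bv=\max_{\ell\in\cL}\ell(\bv)$ on $V$. Call $\ell\in\cL$ {\bf active} at $\bv$ if $\ell(\bv)=\osc\bv$. Call $\bv\in V$ {\bf good} if $\ell(M\bv)\ne0$ for every $\ell$ that is active at $\bv$.

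\begin{lemma}\label{lem:facet}
Suppose that $\cA_s$ is regular, $\sigma>0$ and {\rm (H)} holds.
\begin{itemize}
\item[{\rm (i)}] The set of good vectors contains a nonempty open cone. If $M$ is invertible, it contains the complement of finitely many hyperplanes of $V$.
\item[{\rm (ii)}] If $\eta(\bu^0)$ is good, then $g_{d,k}$ has sharp order $k^{q-1}\sigma^k$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\cL_0$ consist of those $\ell\in\cL$ that are the only active functional at some point. The points at which distinct elements of $\cL$ take distinct values are dense in $V$. By continuity, $\osc\bv=\max_{\ell\in\cL_0}\ell(\bv)$ for all $\bv\in V$. Since $\osc$ is a norm on $V$, only the zero vector is annihilated by all of $\cL_0$. As $M\ne O$, some $\ell\in\cL_0$ satisfies $\ell\circ M\ne0$. The points at which this $\ell$ is the only active functional form a nonempty open cone. Removing the hyperplane $\ker(\ell\circ M)$ leaves a nonempty open cone of good vectors.

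If $M$ is invertible, then $\ker(\ell\circ M)$ is a hyperplane for every nonzero $\ell\in\cL$. A vector outside these hyperplanes is nonzero, so the zero functional is not active at it. Hence it is good.

(ii) The upper bound follows from \eqref{eq:gd}. Since $\cL$ is finite and $\eta$ is good, there is $c>0$ such that
$$|\ell(M\eta)|\ge2c\ \text{ if $\ell$ is active at $\eta$},\qquad \ell(\eta)\le\osc\eta-2c\ \text{ otherwise}.$$
Use a norm for which $S$ is an isometry, and let $K_\delta=\{k:\|S^k-I\|<\delta\}$. Fix $\delta$ small enough. For large $k\in K_\delta$, equation \eqref{eq:active} gives $\ell_k(\eta)>\osc\eta-2c$. So $\ell_k$ is active at $\eta$, and $|\ell_k(MS^k\eta)|\ge c$. By \eqref{eq:gd}, $|g_{d,k}|$ is at least a positive constant times $k^{q-1}\sigma^k$ for these $k$.

The set $\{S^k:k\ge0\}$ is totally bounded. Hence there is $N$ such that each $S^k$ is at distance less than $\delta$ from some $S^j$ with $0\le j<N$. For $k\ge N$, this means $k-j\in K_\delta$. So any $N$ consecutive large indices meet $K_\delta$.
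\end{proof}

We now state the main result. In it, ``almost every'' refers to Lebesgue measure on $\R^n_{++}$. The dual part $\bx_d^0$ of the start is always arbitrary, and in particular it may be zero.

\begin{theorem}\label{thm:main}
Let $\cA=\cA_s+\cA_d\varepsilon$ be a dual tensor with a regular standard part, for example a primitive dual number matrix. Let $(\lambda,\bx^*)$ be its Perron eigenpair, let $\sigma,\Sigma,m,q$ be as in Definition \ref{def:smq}, and suppose that $\sigma>0$. Then the Collatz method \eqref{eq:col1}--\eqref{eq:col2} has the following properties.
\begin{itemize}
\item[{\rm (i)}] For every $\bx_s^0\in\R^n_{++}$, we have $g_{s,k}=O(k^{m-1}\sigma^k)$, and each of
$$\bx^k-\bx^*,\qquad \underline\lambda_k-\lambda,\qquad \overline\lambda_k-\lambda,\qquad g_{d,k}$$
is $O(k^{q-1}\sigma^k)$.
\item[{\rm (ii)}] For almost every $\bx_s^0$,
$$g_{s,k}\asymp k^{m-1}\sigma^k\qquad\text{and}\qquad \|\bx^k-\bx^*\|_R\asymp k^{q-1}\sigma^k .$$
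\item[{\rm (iii)}] If {\rm (H)} holds, then $g_{d,k}$ has sharp order $k^{q-1}\sigma^k$ for all $\bx_s^0$ in a nonempty open set.
\item[{\rm (iv)}] For fixed $\cA_s$, the determinant $\det M_0$ is a nonzero polynomial in $\cA_d$. Whenever $\det M_0\ne0$, we have $q=2m$, and $g_{d,k}$ has sharp order $k^{2m-1}\sigma^k$ for almost every $\bx_s^0$.
\item[{\rm (v)}] If $\det M_0\neq0$ and $\Sigma\subset\R$, then $|g_{d,k}|\asymp k^{2m-1}\sigma^k$ for almost every $\bx_s^0$. Without any assumption on $\Sigma$, the same conclusion holds for all $\cA_d$ in a nonempty open set.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:powers} and \eqref{eq:lin}, $\bz^k-\bz^*=O(k^{q-1}\sigma^k)$. For $k\ge1$, the vector $\bx^k$ and all the $r_i^k$ are smooth functions of the class of $\bz^k$. This gives the second assertion. The first is contained in \eqref{eq:gs}.

For the remaining parts, observe that the map $\eta:X\to V$ in \eqref{eq:eta} is real analytic and vanishes at $\bu^*$. Its derivative there is $\sum_\mu(\mu-1)\mu^{1-m}Z_\mu$, which maps $X$ onto $V$. This has two consequences.
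\begin{itemize}
\item[(a)] The image of $\eta$ contains a neighborhood of $\mathbf 0$. So the preimage of a nonempty open cone is nonempty and open.
\item[(b)] The preimage of a hyperplane is the zero set of a nonzero real analytic function on $X$. So it has measure zero.
\end{itemize}
The map $\bx_s^0\mapsto\bu^0\in X$ is a surjective submersion, so both statements transfer to $\bx_s^0$.

(ii) By (b), $\eta\ne\mathbf 0$ for almost every $\bx^0_s$. Then $\osc(S^k\eta)\asymp1$, and \eqref{eq:gs} gives $g_{s,k}\asymp k^{m-1}\sigma^k$. For large $k$, $\|\bx^k-\bx^*\|_R$ is comparable to the norm of $\bz^k-\bz^*$, so it suffices to bound the latter from below.

If $q=m$, we use
$$2\osc(\bu^k-\bu^*)\ge\osc\Delta\bu^k\asymp k^{m-1}\sigma^k .$$
If $q>m$, then \eqref{eq:powers}, \eqref{eq:lin} and Theorem \ref{thm:power}(ii) give
$$\bw^k-\bw^*=\binom k{q-1}\sigma^k\Big(\sum_\mu(\mu/\sigma)^k\mu^{1-q}C_\mu\xi(\bu^0)+O(1/k)\Big).$$
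The terms of the sum lie in different eigenspaces of $P$. So the sum is bounded away from zero as soon as one $C_\mu\xi(\bu^0)$ is nonzero. Fix $\mu$ with $C_\mu\ne O$. Since $C_\mu P=\mu C_\mu$, the analytic map $C_\mu\xi$ has derivative $C_\mu\sum_\nu\Pi_\nu=C_\mu\neq O$ at $\bu^*$. Hence it is nonzero almost everywhere.

(iii) Combine Lemma \ref{lem:facet} with (a).

(iv) By Theorem \ref{thm:power}(iv), $\det M_0$ is a polynomial in $\cA_d$ that takes the value $1$. If $\det M_0\ne0$, then $q=2m$, condition (H) holds, and $M=M_0$ is invertible. Now combine Lemma \ref{lem:facet} with (b).

(v) If $\Sigma\subset\R$, then $S^2=I$. By (b), for almost every start we have $\ell(M_0\eta)\ne0$ and $\ell(M_0S\eta)\ne0$ for all nonzero $\ell\in\cL$. By \eqref{eq:active}, the restriction of $\ell_k$ to $V$ is nonzero for large $k$. Thus $\ell_k(M_0S^k\eta)$ ranges over a finite set of nonzero numbers, and \eqref{eq:gd} gives the claim.

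For general $\Sigma$, consider the dual parts for which $\|M_0-I\|<1$ in the operator norm induced by $\osc$. They form a nonempty open set by Theorem \ref{thm:power}(iv), and they satisfy $q=2m$. By \eqref{eq:active},
$$\ell_k(M_0S^k\eta)\ge\big(1-\|M_0-I\|\big)\osc(S^k\eta)+O(1/k).$$
So \eqref{eq:gd} gives the claim whenever $\eta\ne\mathbf 0$.
\end{proof}

If $\sigma=0$, then for each $\theta>0$ the map $\Phi$ is a $\theta$-contraction near $\bz^*$ in a suitable norm. By Lemma \ref{lem:global}, the method then converges R-superlinearly from every start.

When there is a single slowest mode, the ratio of the two parts of the gap has an explicit leading term that does not depend on the start.

\begin{corollary}\label{cor:simple}
Suppose that $\cA_s$ is regular, $\sigma>0$, $\Sigma=\{\mu\}$, and $\mu$ has exactly one Jordan block of size $m$. Then, for almost every $\bx_s^0$, we have $g_{s,k+1}/g_{s,k}\to\sigma$ and
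$$\frac{g_{d,k}}{g_{s,k}}=\frac{(m-1)!}{(2m-1)!}\,\frac{\tr(Z_\mu B)}{\mu^m}\,k^m+O(k^{m-1}).$$
In particular, if $\tr(Z_\mu B)\ne0$, then both parts of the gap converge Q-linearly with factor $\sigma$.
\end{corollary}
\begin{proof}
Here $V$ is a line, $S=\pm1$, and $M_0$ is the scalar $\mu^{-m}\tr(Z_\mu B)$. For almost every start, $\eta\ne\mathbf 0$. Since $\osc(S^k\eta)=\osc\eta$, the first claim follows from \eqref{eq:gs}. If $M_0\ne0$, divide \eqref{eq:gd} by \eqref{eq:gs} and use \eqref{eq:active}. If $M_0=0$, then $q\le2m-1$, and the ratio is $O(k^{m-1})$ by Theorem \ref{thm:main}(i).
\end{proof}

For example, let $A$ be a primitive dual number matrix such that $A_s$ has just one eigenvalue $\nu_s\ne0$ of the second largest modulus, and suppose that it is simple. Let $\nu=\nu_s+\nu_d\varepsilon$ be the corresponding eigenvalue of $A$. By \eqref{eq:sim}, $\tr(\Pi_\mu B)$ is the dual part of $\nu/\lambda$. So, for almost every start,
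$$\frac{g_{d,k}}{g_{s,k}}=\Big(\frac{\nu_d}{\nu_s}-\frac{\lambda_d}{\lambda_s}\Big)k+O(1).$$
It follows that $g_k^{1/k}\to|\nu|/\lambda$ in dual arithmetic, where $|\nu|=\operatorname{sgn}(\nu_s)\nu$.

The next example shows that (H) cannot be replaced by $q>m$ in Theorem \ref{thm:main}(iii).

\begin{example}\label{ex:hidden}\rm
Let $\mathbf a=(1,-1,0,0)^T$, $\mathbf b=(1,1,-1,-1)^T$, $\mathbf c=(0,0,1,-1)^T$, and
$$A_s=\tfrac12I+\tfrac18\one\one^T+\tfrac1{16}\mathbf a\mathbf b^T,\qquad A_d=\mathbf c\,\mathbf a^T .$$
The matrix $A_s$ is positive and $A\one=\one$. So $P=A_s$ and $B=A_d$. In the basis $\mathbf a,\mathbf b,\mathbf c$ of $X$, the operator $Z=P-\frac12I$ maps $\mathbf b$ to $\mathbf a/4$ and annihilates $\mathbf a$ and $\mathbf c$. The operator $B$ maps $\mathbf a$ to $2\mathbf c$ and annihilates $\mathbf b$ and $\mathbf c$. Hence $\sigma=\frac12$, $m=2$ and $q=3$. The operator $C_{1/2}=ZB+BZ$ maps $\mathbf b$ to $\mathbf c/2$ and annihilates $\mathbf a$ and $\mathbf c$.

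If the $\mathbf b$-coordinate of $\xi(\bu^0)$ is zero, then $\mathbf d_k=\mathbf 0$. Otherwise $\eta$ is a nonzero multiple of $\mathbf a$, and \eqref{eq:active} forces $\{i_k,j_k\}=\{1,2\}$ for large $k$. Since $\mathbf d_k$ is a multiple of $\mathbf c$, we again have $\ell_k(\mathbf d_k)=0$. By \eqref{eq:gs} and \eqref{eq:gd}, $g_k=O(k2^{-k})$ from every start. However, $\|\bx^k-\bx^*\|_R\asymp k^22^{-k}$ from almost every start, by Theorem \ref{thm:main}(ii). Thus the gap can underestimate the eigenvector error by an unbounded factor.
\end{example}

Finally, we show that regularity is the weakest assumption on $\cA_s$ under which the gap tends to zero R-linearly for all dual parts and all starts.

\begin{theorem}\label{thm:nec}
Let $\cA_s$ be nonnegative, with no $(\cA_s\bx^{p-1})_i$ identically zero. If $\cA_s$ is not regular, then $\sum_k\|g_k\|_R=\infty$ for some $\cA_d$ and some $\bx^0\in\R^n_{++}$.
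\end{theorem}
\begin{proof}
Suppose first that $\cA_s$ has no positive eigenvector, and take any $\cA_d$ and any start. By \eqref{eq:mean}, $\Delta\bu^{k+1}=Q(\bu^{k+1},\bu^k)\Delta\bu^k$, so $\min_i\Delta u^k_i$ is nondecreasing. Then \eqref{eq:r} gives $g_{s,k}\ge c\osc\Delta\bu^k$ for some $c>0$. If $\sum_kg_{s,k}$ were finite, $\bu^k$ would converge in $X$ to a fixed point of $F$. This would give a positive eigenvector, a contradiction.

Now let $e^{\bu^*}$ be a positive eigenvector with eigenvalue $\lambda_s$, and put $P=F'(\bu^*)$. If there are two final classes, then $1$ is a multiple eigenvalue of this stochastic matrix. If a final class is periodic, then a root of unity other than $1$ is an eigenvalue. In both cases $P$ has an eigenvalue of modulus one on $X$. So there is $\bv\in\R^n$ such that $\osc(P^k\bv)$ does not tend to $0$.

Let $\cA_d$ be the diagonal tensor with entries $(p-1)\lambda_sv_i$, and let $\bx^0=e^{\bu^*}$. Then $G(\bu^*)=\bv$, every $r_i^k$ has standard part $\lambda_s$, and $\Delta\bw^k=P^k\bv$. Therefore $g_{d,k}=(p-1)\lambda_s\osc(P^k\bv)$, which does not tend to $0$.
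\end{proof}

\section{Conclusion}\label{sec:con}

We have replaced the bound $O(\sigma^{k/2})$ of Chen and Zhang \cite{CZ} by two-sided estimates, and extended them to dual tensors with regular standard parts. For $\sigma>0$ and almost every start, the eigenvector error has order $k^{q-1}\sigma^k$ and the standard part of the Collatz gap has order $k^{m-1}\sigma^k$. The dual part of the gap has sharp order $k^{q-1}\sigma^k$ from an open set of starts under (H), and sharp order $k^{2m-1}\sigma^k$ for a generic dual part and almost every start (Theorem \ref{thm:main}). In particular, the matrix upper bound of Yang, Qi and Cui \cite{YQC} cannot be improved for generic dual parts.

We have not determined the worst-case order of the gap when $m<q<2m$ and the subdominant Jordan blocks have different sizes. In that case it lies between $k^{m-1}\sigma^k$ and $k^{q-1}\sigma^k$, and Example \ref{ex:hidden} shows that it can be smaller than the order of the eigenvector error.

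\section*{References}

\begin{thebibliography}{99}

\bibitem{BCZZ} C. Bu, Y. Chu, Q. Zhang and J. Zhou, Perron-Frobenius theorem for dual tensors and its applications, 2025, arXiv:2509.26202.

\bibitem{CZ} Y. Chen and L. Zhang, Linear convergence of the Collatz method for computing the Perron eigenpair of primitive dual number matrix, 2023, arXiv:2309.04807.

\bibitem{Cof} C.V. Coffman, Asymptotic behavior of solutions of ordinary difference equations, Trans. Amer. Math. Soc. 110, (1964) 22--51.

\bibitem{FGH} S. Friedland, S. Gaubert and L. Han, Perron-Frobenius theorem for nonnegative multilinear forms and extensions, Linear Algebra Appl. 438, (2013) 738--749.

\bibitem{GBCCW} A. Griewank, C. Bischof, G. Corliss, A. Carle and K. Williamson, Derivative convergence for iterative equation solvers, Optim. Methods Softw. 2, (1993) 321--355.

\bibitem{GK} A. Griewank and D. Kressner, Time-lag in derivative convergence for fixed point iterations, Revue ARIMA, 2005.

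\bibitem{GL} Y.L. Gu and J. Luh, Dual-number transformation and its applications to robotics, IEEE J. Robot. Autom. 3, (1987) 615--623.

\bibitem{HHQ} S. Hu, Z.-H. Huang and L. Qi, Finding the spectral radius of a nonnegative tensor, 2011, arXiv:1111.2138.

\bibitem{HQ} S. Hu and L. Qi, A necessary and sufficient condition for existence of a positive Perron vector, 2015, arXiv:1511.07759.

\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, Berlin, 1976.

\bibitem{Koe} G. Koenigs, Recherches sur les int\'egrales de certaines \'equations fonctionnelles, Ann. Sci. \'Ecole Norm. Sup. (3) 1, (1884) 3--41.

\bibitem{NQZ} M. Ng, L. Qi and G. Zhou, Finding the largest eigenvalue of a nonnegative tensor, SIAM J. Matrix Anal. Appl. 31, (2009) 1090--1099.

\bibitem{QC} L. Qi and C. Cui, Dual number matrices with primitive and irreducible nonnegative standard parts, 2023, arXiv:2306.16140.

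\bibitem{Sen} E. Seneta, Non-negative Matrices and Markov Chains, 2nd ed., Springer, New York, 1981.

\bibitem{YQC} H. Yang, L. Qi and C. Cui, The power method for non-Hermitian dual quaternion matrices, 2025, arXiv:2512.01414.

\end{thebibliography}

\end{document}
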